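\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{statement}{Statement}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\def\eps{\varepsilon}
\def\Z{\mathbb{Z}}
\def\cR{\mathcal{R}}
\def\one{\mathbf{1}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\diag{\operatorname{diag}}

\begin{document}
\title{On the inverse of a Toeplitz matrix\\ with slowly decaying convex elements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Toeplitz matrices $A_n=[a_{i-j}]$ whose elements tend to zero, arbitrarily slowly, and are convex on each side of the diagonal.
Under an aperiodicity condition, which is necessary, we prove that the inverse matrices are bounded in the $p$--norm, uniformly in $n,$ for $3/2<p<3.$
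For symmetric matrices the range extends to $1<p<\infty.$
Both ranges are exact, even for log--convex elements.
In the symmetric aperiodic case the $1$--norm of the inverse is $O(\log n),$ and it is bounded if $a_k\asymp(1+|k|)^{-\alpha}$ with $0<\alpha<1.$
\par {\it AMS:} 15A09, 15B05, 45E10, 47B35
\end{abstract}

\section{Introduction}
A two--sided sequence $a=\{a_k\}_{k\in\Z}$ generates the Toeplitz matrices
$$
A_n=\begin{bmatrix}
a_0&a_{-1}&a_{-2}&\cdot&a_{1-n}\\
a_1&a_0&a_{-1}&\cdot&\cdot\\
a_2&a_1&a_0&\cdot&\cdot\\
\cdot&\cdot&\cdot&\cdot&\cdot\\
a_{n-1}&\cdot&\cdot&\cdot&a_0
\end{bmatrix}.
$$
We say that $a$ is \emph{stable in $l^p$} if $\sup_n\|A_n^{-1}\|_{p\to p}<\infty.$
Our interest is in \emph{slow decay}, i.e., $a_k\to0$ but $\sum|a_k|=\infty.$
Such matrices come from convolution equations with Abel--type kernels and from stationary processes with long memory.

For summable sequences the answer is classical and does not depend on $p.$
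The inverses exist and are uniformly bounded for large $n$ exactly when the symbol has no zeros and has winding number zero~\cite{baxter,gf}.
Jaffard's theorem~\cite{jaffard} is a related result for general matrices with summable polynomial decay.
For slow decay there are precise results when the singularity has a prescribed form, e.g., for Fisher--Hartwig symbols~\cite{bs} or regularly varying Wiener--Hopf factors~\cite{ik}.

Ford, Savostyanov and Zamarashkin~\cite{fsz} replaced the rate of decay by a condition on the shape of the sequence.
They proved that a triangular matrix with slow log--convex decay has a summable inverse.
The sign pattern behind this goes back to Kaluza~\cite{kaluza}, and the counterpart for Volterra equations with convex kernels is the theorem of Shea and Wainger~\cite{sw}.
Monotonicity alone is not sufficient, even in $l^2,$ by an example of Ibragimov, see~\cite{gt}.

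We determine what becomes of this principle when the matrix is not triangular.
For aperiodic log--convex sequences (Definition~\ref{def}) the exact range of $p$ in which stability is guaranteed is as follows:
\begin{enumerate}
\item \emph{triangular matrices}: $1\le p\le\infty,$ see~\cite{kaluza,fsz};
\item \emph{symmetric matrices}: $1<p<\infty;$
\item \emph{general matrices}: $3/2<p<3.$
\end{enumerate}
The last two cases are the subject of this paper.
Our stability results need only convexity, and no rate of decay.

The closest earlier results that we know concern operators on the whole line.
The multiplier theorem of Ba\~nuelos and Bogdan~\cite{bb} applies to the doubly infinite symmetric matrix.
Krylov and Priola~\cite{kp} showed that $L^p$ estimates for the heat equation survive the addition of jumps.
Both results hold for all $1<p<\infty$ and rely on translation invariance.
They do not cover the matrices $A_n,$ for which the boundary produces the exponents $3/2$ and $3.$

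Section~\ref{DEF} contains the notation and two elementary facts.
In Section~\ref{FAC} we reduce the problem to the inverses of two monotone triangular matrices, which are estimated in Section~\ref{DYA}.
The main theorem is proved in Section~\ref{MAIN}.
Section~\ref{SYM} deals with the $1$--norm for symmetric matrices.
The examples of Section~\ref{EX} show that the ranges of $p$ cannot be enlarged.

\section{Preliminaries and definitions}\label{DEF}
\begin{definition}\label{def}
A non-zero real sequence $a$ is called \emph{convex} if $a_k\to0$ as $|k|\to\infty$ and
$$
\nu_k=a_{k-1}-2a_k+a_{k+1}\ge0\qquad\mbox{for}\quad k\ne0.
$$
It is \emph{log--convex} if also $a_k^2\le a_{k-1}a_{k+1}$ for $k\neq0,$ and \emph{aperiodic} if $\gcd\{k\ne0:\nu_k>0\}=1.$
\end{definition}
For aperiodicity it is enough that $\nu_1>0$ or $\nu_{-1}>0.$
A convex sequence is non-negative and monotone on each side, $a_0>0,$ and $\nu_k>0$ for at least one positive and one negative $k.$
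Unless stated otherwise we normalize $a_0=1.$
We set $\nu_0=0$ and $\sigma=\sum\nu_k=2a_0-a_1-a_{-1},$ so that $0<\sigma\le2.$

A sequence $x$ on $\Z$ is identified with the doubly infinite matrix $[x_{i-j}].$
Thus \emph{a product of sequences always means their convolution}, and $x^T$ is the reflected sequence.
The symbol of $x$ is $\sum x_ke^{ik\theta},$ $|\theta|\le\pi.$
We write $\|x\|_p$ for the norm of a sequence, $\|X\|_{p\to p}$ for the operator norm of a matrix, and $1/p+1/p'=1.$
Absolute values and inequalities are elementwise.
Finite matrices are indexed from $0$ and are extended by zeros when necessary.

Let $I$ be the unit sequence, $(Sx)_k=x_{k-1}$ and $\nabla=I-S.$
Let $h$ be the indicator of $\{k\ge0\}$ and $P=\diag(h).$
Define
$$
L=\nabla^T\nabla a=\sigma I-\nu,\qquad q_t=\exp(-tL),\qquad \psi(\theta)=\sum_k\nu_k(1-e^{ik\theta}).
$$
Then $\psi$ is the symbol of $L,$ and $q_t$ is the distribution at time $t$ of a random walk with jump rates $\nu_k.$
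If $a$ is aperiodic, we fix a finitely supported sequence $0\le\tilde\nu\le\nu$ whose support has greatest common divisor $1,$ and define $\tilde\psi$ and $\tilde q_t$ accordingly.
Then
\begin{equation}\label{eq:psi}
\Re\psi(\theta)\ge\Re\tilde\psi(\theta)\ge c\theta^2\qquad\mbox{for}\quad|\theta|\le\pi.
\end{equation}
Positive constants $c$ and $C$ may depend on $a$ and $p,$ but on no other parameter.

Let $L_n$ be the $n\times n$ section of $L.$
It is invertible, because $\Re\psi>0$ almost everywhere.
The Neumann series gives $(\eps+L_n)^{-1}\ge0$ for $\eps>0,$ and hence $L_n^{-1}\ge0.$

\begin{statement}\label{rank1}
For a convex sequence all matrices $A_n$ are invertible, and
$$
\|A_{n+1}^{-1}-\nabla L_n^{-1}\nabla^T\|_{p\to p}\le1\qquad\mbox{for}\quad n\ge1,\quad 1\le p\le\infty.
$$
\end{statement}
\begin{proof}
Let $H_k=0$ for $k<0,$ $H_k=1$ for $k\ge n,$ and $(LH)_k=0$ for $0\le k<n.$
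Applying $L_n^{-1}\ge0$ to the equations for $H$ and $1-H,$ we get $0\le H\le1.$
The sequence $v=\nabla H$ is supported in $[0,n]$ and has sum $1.$
It is non-negative outside $[1,n-1]$ and satisfies $Lv=0$ inside, so $v\ge0$ everywhere.

Write $A=A_{n+1}.$
Since $\nabla^Tav=LH$ vanishes on $[0,n-1],$ we have $Av=s\one,$ where $\one$ is the vector of ones.
Here $s\ge\|v\|_\infty,$ because $A\ge0$ has unit diagonal.
The reversed vector $\tilde v_k=v_{n-k}$ satisfies $\tilde v^TA=s\one^T.$

Let $D$ be the $(n+1)\times n$ section of $\nabla,$ so that $D^TAD=L_n$ and $D^T\one=0.$
The matrix $X=DL_n^{-1}D^T+v\tilde v^T/s,$ in which $v\tilde v^T$ is the outer product, satisfies $XAD=D$ and $XAv=v.$
The columns of $D$ together with $v$ form a basis, hence $X=A^{-1}.$
The norm of the rank--one term is $\|v\|_p\|v\|_{p'}/s\le\|v\|_1\|v\|_\infty/s\le1.$
\end{proof}
For symmetric convex kernels the positivity of $v$ goes back to H\'ajek~\cite{hajek}.

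\begin{statement}\label{dual}
For a convex sequence $\|A_n^{-1}\|_{p\to p}=\|A_n^{-1}\|_{p'\to p'},$ and this norm is a non-decreasing function of $|1/p-1/2|.$
If $a$ is not aperiodic, it is not stable in any $l^p.$
\end{statement}
\begin{proof}
Reversing the order of rows and columns turns $A_n$ into $A_n^T.$
This gives the equality, and the Riesz--Thorin theorem gives the monotonicity.
Suppose that $\nu$ is supported in $d\Z$ with $d>1.$
Put $z_k=e^{2\pi ik/d}$ for $1\le k\le n-2$ and $z_k=0$ otherwise, and let $x=\nabla^T\nabla z.$
Then $\|x\|_2\ge c\sqrt n$ for large $n,$ while
$\|A_nx\|_2\le\|Lz\|_2\le\sum_l\nu_l\|z-S^lz\|_2=o(\sqrt n).$
\end{proof}

\section{Reduction to triangular matrices}\label{FAC}
Split $q_t=q_t^++q_t^-,$ where $q_t^\pm$ is supported in $\{\pm k\ge0\}$ and the element at $k=0$ is shared equally.
For $\lambda>0$ define
\begin{equation}\label{eq:U}
U_\pm^\lambda=\exp\int_0^\infty\Bigl(e^{-\lambda t}q_t^\pm-\tfrac12e^{-t}I\Bigr)\frac{dt}t.
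\end{equation}
The integral converges in $l^1.$
The sequence $U^\lambda_\pm$ is non-negative and supported in $\{\pm k\ge0\},$ and its $1$--norm is non-increasing in $\lambda.$
Frullani's formula for the symbols gives
\begin{equation}\label{eq:wh}
U_+^\lambda U_-^\lambda=(\lambda+L)^{-1},\qquad \|U_+^\lambda\|_1\|U_-^\lambda\|_1=1/\lambda.
\end{equation}
We fix $0<\eps\le1$ and write
$$
U_\pm=U_\pm^\eps,\qquad b_+=\nabla U_+,\qquad b_-=\nabla^TU_-,\qquad B=b_+Pb_-.
$$
The role of $\eps$ is to make these sequences summable. No constant will depend on it.
Reflection of $a$ replaces $U_\pm$ by $U_\mp^T,$ and $B$ by $B^T.$

Let $X_m$ be the random walk with step distribution $\nu/\sigma,$ and let $\tau$ be the first $m$ with $X_m>0.$
The Spitzer--Baxter identity~\cite[XVIII.3]{feller} states that for $0<s<1$
$$
1-\mathbb E\bigl[s^\tau e^{i\theta X_\tau};\tau<\infty\bigr]=\exp\Bigl(-\sum_{m\ge1}\frac{s^m}m\,\mathbb E\bigl[e^{i\theta X_m};X_m>0\bigr]\Bigr).
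$$
We insert $q_t=e^{-\sigma t}\sum t^m\nu^m/m!$ in~\eqref{eq:U} and use this identity, and its reflection, with $s=\sigma/(\sigma+\eps).$
The result is
\begin{equation}\label{eq:chi}
U_\pm^{-1}=\gamma(I-\chi^\pm),\qquad \|\chi^\pm\|_1<1,\qquad \chi^\pm_k\ge\nu_k/3\quad\mbox{for}\quad\pm k\ge1,
\end{equation}
where $\chi^\pm$ is supported in $\{\pm k\ge1\}$ and $1/\gamma$ is the common diagonal element of $U_\pm.$
The last inequality comes from the event $\tau=1.$
The diagonal of $\eps+L=\gamma^2(I-\chi^+)(I-\chi^-)$ shows that $\sigma/2\le\gamma^2\le3.$

In the language of~\cite{fsz}, $\gamma U_+$ is the fundamental matrix, and $\gamma b_+$ the inverse, of the monotone triangular matrix with elements $1-\sum_{l\le k}\chi_l^+,$ $k\ge0.$
In particular $0\le\gamma U_+\le1$ by~\cite[Statement~2]{fsz}.
Monotonicity of Cholesky factors in the symmetric convex case was studied in~\cite{berenhaut}.

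The next theorem passes from the half--infinite matrix $B$ to finite matrices.
Its proof uses the sign argument of~\cite[Theorem~5]{fsz}, applied to the quotient of a column of the finite inverse by $U_+.$

\begin{theorem}\label{finite}
For a convex sequence, $n\ge1$ and $1\le p\le\infty,$
$$
\|\nabla(\eps+L_n)^{-1}\nabla^T\|_{p\to p}\le8\|B\|_{p\to p}+4\|B^T\|_{p\to p}.
$$
\end{theorem}
\begin{proof}
Let $G=(\eps+L_n)^{-1},$ $x_k=G_{k0}$ and $y_{-k}=G_{0k}.$
These sequences are non-negative, and $x_0=y_0>0.$
The Gohberg--Semencul formula~\cite{gs} states that
$$
x_0(G_{ij}-G_{i-1,j-1})=x_iy_{-j}-y_{i-n}x_{n-j}\qquad\mbox{for}\quad i,j\in\Z.
$$
Summation along the diagonals gives
\begin{equation}\label{eq:gs}
x_0G=xPy-S^n\,yPx\,S^{-n}.
\end{equation}
We have $(\eps+L)x=I-w,$ where $w\ge0$ is the restriction of $\nu x$ to the complement of $[0,n-1].$
Consider
$$
\xi=U_+^{-1}x=U_--U_-w.
$$
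The first expression shows that $\xi$ is supported in $\{k\ge0\},$ that $\xi_0=\gamma x_0,$ and that $\sum\xi_k\ge0.$
The second shows that $\xi_0\le1/\gamma$ and $\xi_k\le0$ for $k\ge1.$
Therefore $\|\xi\|_1\le2\xi_0=2\gamma x_0.$
By reflection, $\zeta=U_-^{-1}y$ satisfies $\|\zeta\|_1\le2\zeta_0\le2/\gamma.$
Hence $\|\xi\|_1\|\zeta\|_1\le4x_0.$

Substitute $x=\xi U_+$ and $y=\zeta U_-$ in~\eqref{eq:gs}.
Since $\nabla=-S\nabla^T,$ we obtain
$$
\|\nabla G\nabla^T\|_{p\to p}\le4\|b_+Pb_-\|_{p\to p}+4\|b_-Pb_+\|_{p\to p}.
$$
Finally, $b_-Pb_+=b_+b_--b_-(I-P)b_+.$
The first matrix on the right is the elementwise limit of $S^{-k}BS^k$ as $k\to\infty,$ so its norm is at most that of $B.$
The second becomes $B^T$ after the change of indices $k\mapsto-1-k.$
\end{proof}

\section{Dyadic estimates for the inverse factors}\label{DYA}
In this section $a$ is convex and aperiodic, and $2\le p<\infty.$

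Fix a smooth even function $0\le\eta\le1$ which equals $1$ on $[-1,1]$ and vanishes outside $[-2,2].$
Let $\Lambda_j$ have the symbol $\eta(2^j\theta)$ for $j\ge1,$ and let $\Lambda_j=I$ for $j\le0.$
For $j\ge0$ put
$$
\Phi_j=\Lambda_j-\Lambda_{j+1},\qquad\Psi_j=\Lambda_{j-3}-\Lambda_{j+4},\qquad h_j=\Psi_jh.
$$
The symbol of $\Phi_j$ is supported in $2^{-j-1}\le|\theta|\le2^{1-j}$ (in $|\theta|\ge1/2$ for $j=0$).
The symbol of $\Psi_j$ equals $1$ for $2^{-j-3}\le|\theta|\le2^{3-j}.$
Thus $\Psi_j\Phi_i=\Phi_i$ for $|i-j|\le2,$ and $\nabla h_j=\Psi_j.$
With $\omega_r(k)=r^{-1}(1+|k|/r)^{-2},$ two integrations by parts in the Fourier inversion formula give
\begin{equation}\label{eq:ker}
|\nabla^l\Lambda_j|+|\nabla^l\Phi_j|\le C2^{-lj}\omega_{2^j}\quad(l=0,1,2),\qquad|\Psi_j|\le C\omega_{2^j},\qquad|h_j|\le C2^j\omega_{2^j}.
\end{equation}

For a family of matrices $T_j$ denote by $\cR(T_j)$ the best constant in
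$$
\Bigl\|\Bigl(\sum_j|T_jx^{(j)}|^2\Bigr)^{1/2}\Bigr\|_p\le\cR(T_j)\,\Bigl\|\Bigl(\sum_j|x^{(j)}|^2\Bigr)^{1/2}\Bigr\|_p,
$$
where squares and square roots are elementwise.
This is a submultiplicative norm on families, and $|T_j|\le T_j'$ implies $\cR(T_j)\le\cR(T_j').$
Put $\bar q_t=t^{-1}\int_0^tq_s\,ds.$
For arbitrary $r_j\ge1$ and $t_j>0$ we have
\begin{equation}\label{eq:R}
\cR(\omega_{r_j})\le C,\qquad\cR(\bar q_{t_j})\le C.
\end{equation}
Indeed, for both families $|T_jx|^2\le CT_j|x|^2.$
Pairing with $0\le y\in l^{(p/2)'}$ reduces~\eqref{eq:R} to the boundedness of $y\mapsto\sup_jT_j^Ty$ in $l^{(p/2)'},$ where $(p/2)'>1.$
This is the Hardy--Littlewood maximal theorem in the first case.
In the second it is the maximal ergodic theorem for a semigroup of contractions of $l^1$ and $l^\infty$~\cite[VIII.7]{ds}.

Let $\lambda_j=\eps+4^{-j}$ and $\kappa_j^\pm=2^{-j}\|U_\pm^{\lambda_j}\|_1.$
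The norms $\|U_\pm^{\lambda_j}\|_1$ are non-decreasing in $j,$ so~\eqref{eq:wh} implies
\begin{equation}\label{eq:kappa}
\kappa_i^+\kappa_j^-\le2^{|i-j|},\qquad\mbox{and}\qquad\kappa_j^+=\kappa_j^-\le1\quad\mbox{if $a$ is symmetric}.
\end{equation}

\begin{lemma}\label{l1}
There are sequences $E_j^\pm$ with $\|E_j^\pm\|_1\le C$ and $\cR(E_j^\pm)\le C$ such that
$$
\Phi_iU_\pm=\Phi_iE_j^\pm U_\pm^{\lambda_j}\qquad\mbox{for}\quad|i-j|\le2.
$$
In particular, $\|\Phi_jb_\pm\|_1\le C\kappa_j^\pm.$
\end{lemma}
\begin{proof}
Put $E_j^\pm=\exp Q_j^\pm,$ where
\begin{equation}\label{eq:Q}
Q_j^\pm=\int_0^\infty\bigl(e^{-\eps t}-e^{-\lambda_jt}\bigr)\,\Psi_jq_t^\pm\,\frac{dt}t.
\end{equation}
The required identity follows from~\eqref{eq:U}, since the symbol of $\Psi_j$ is $1$ on the support of the symbol of $\Phi_i.$

The part of~\eqref{eq:Q} with $t\le4^j$ is dominated by $C\omega_{2^j}\bar q_{4^j}.$
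For $t\ge4^j$ we use Lemma~\ref{heat} of the Appendix, which gives $|\nabla q_t|\le Ct^{-1/2}\omega_{\sqrt t}\,q_t.$
We also have
\begin{equation}\label{eq:cut}
|\nabla q_t^\pm|\le|\nabla q_t|+\|q_t\|_\infty(I+S),\qquad\|q_t\|_\infty\le\|\nabla q_t\|_1.
\end{equation}
It follows that $|\Psi_jq_t^\pm|=|h_j\nabla q_t^\pm|\le C2^jt^{-1/2}\omega_{2^j}(\omega_{\sqrt t}\,q_t+I).$
Integration over the intervals $[4^{j+l},4^{j+l+1}]$ gives
$$
|Q_j^\pm|\le C\omega_{2^j}\bar q_{4^j}+C\sum_{l\ge0}2^{-l}\omega_{2^j}\bigl(\omega_{2^{j+l}}\,\bar q_{4^{j+l+1}}+I\bigr).
$$
Hence $\|Q_j^\pm\|_1\le C,$ and $\cR(Q_j^\pm)\le C$ by~\eqref{eq:R}.
Both norms are submultiplicative, so they are bounded for the exponentials as well.
The last claim follows from $\|\nabla\Phi_j\|_1\le C2^{-j}.$
\end{proof}

Without symmetry, \eqref{eq:kappa} controls only products of the numbers $\kappa^\pm_j.$
We need a second estimate, which does not involve them.
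Related integrability properties of $(1-z)/F(z),$ for $F$ as in the proof below, are studied in~\cite{gt}.

\begin{lemma}\label{l2}
$\|\Phi_jb_\pm\|_2\le C2^{-j/2}$ for $j\ge0.$
\end{lemma}
\begin{proof}
By reflection it is enough to consider $b_+.$
Its symbol is $(1-z)/(\gamma F(z)),$ where $z=e^{i\theta}$ and $F(z)=1-\sum\chi^+_kz^k.$
Note that $\Re F>0$ in the closed unit disc.
Fix $k_0\ge1$ with $\nu_{k_0}>0,$ and put $r=2^j.$
By~\eqref{eq:psi}, \eqref{eq:wh} and~\eqref{eq:chi} we have $|F|\ge|\eps+\psi|/(2\gamma^2)\ge c\theta^2.$
This settles the finitely many $j$ with $r\le k_0.$

Let $r>k_0,$ $1/(2r)\le\theta\le2/r$ and $\mu=\sum_{k>r}\chi_k^+.$
For $k\le r$ we have $\sin k\theta\ge0,$ and $\chi^+_{k_0}\sin k_0\theta\ge2c_0/r$ with $c_0>0$ depending only on $\nu_{k_0}.$
For $k>r$ we use the Cauchy--Schwarz inequality and $\sin^2k\theta\le2(1-\cos k\theta).$
This gives
$$
-\Im F=\sum_k\chi_k^+\sin k\theta\ge\frac{2c_0}r-(2\mu\Re F)^{1/2}.
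$$
Thus either $|F|\ge c_0/r$ or $2\mu\Re F\ge c_0^2/r^2.$
In both cases
\begin{equation}\label{eq:alt}
\frac{c_0^2}{r^2|F|^2}\le1+2\mu\Re\frac1F.
\end{equation}
The function $\Re(1/F)$ is positive and harmonic, and the Poisson kernel at the point $e^{-1/r}$ is at least $cr$ for $|\theta|\le2/r.$
Since $F(e^{-1/r})\ge(1-e^{-1})\mu,$ we get
$$
\mu\int_{|\theta|\le2/r}\Re\frac1F\,d\theta\le\frac{C\mu}{rF(e^{-1/r})}\le\frac Cr.
$$
By~\eqref{eq:alt}, the integral of $\theta^2/|F|^2$ over $1/(2r)\le|\theta|\le2/r$ is at most $C/r.$
Parseval's identity completes the proof.
\end{proof}

\section{Boundedness of the inverse matrix in $p$--norms}\label{MAIN}
We split $B=b_+Pb_-$ into frequency blocks, as in the paraproduct proof that the indicator of a half--line is a multiplier of Sobolev spaces, see~\cite{rs}.
Two standard inequalities are used.
The first is the Littlewood--Paley inequality~\cite{eg} with its dual: for $1<p<\infty$
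\begin{equation}\label{eq:lp}
\Bigl\|\Bigl(\sum_j|\Psi_jx|^2\Bigr)^{1/2}\Bigr\|_p\le C\|x\|_p,\qquad
\Bigl\|\sum_j\Psi_jx^{(j)}\Bigr\|_p\le C\Bigl\|\Bigl(\sum_j|x^{(j)}|^2\Bigr)^{1/2}\Bigr\|_p.
\end{equation}
The second is the $J$--method form of the identity $(l^2,l^\infty)_{\vartheta,p}=l^p,$ where $2<p<\infty$ and $\vartheta=1-2/p$~\cite[Chapters 3, 5]{bl}:
\begin{equation}\label{eq:J}
\Bigl\|\sum_iy^{(i)}\Bigr\|_p^p\le C\sum_i\Bigl(2^{-i\vartheta/2}\max\bigl\{\|y^{(i)}\|_2,\ 2^{i/2}\|y^{(i)}\|_\infty\bigr\}\Bigr)^p.
\end{equation}

\begin{theorem}\label{main}
Let $a$ be convex. Suppose that $3/2<p<3,$ or that $a$ is symmetric and $1<p<\infty.$
Then
$$
\sup_n\|A_n^{-1}\|_{p\to p}<\infty\qquad\mbox{if and only if $a$ is aperiodic.}
$$
If $\min\{\nu_1,\nu_{-1}\}\ge\delta a_0$ with $\delta>0,$ the supremum is at most $C(p,\delta)/a_0,$ where $C(p,\delta)$ does not depend on the sequence.
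\end{theorem}
\begin{proof}
By Statement~\ref{dual}, aperiodicity is necessary, and it is enough to prove sufficiency for $p>2.$
We show that $\|B\|_{p\to p}\le C.$
The same bound for the reflected sequence gives $\|B^T\|_{p\to p}\le C.$
The result then follows from Theorem~\ref{finite} with $\eps\to0$ and Statement~\ref{rank1}.

Since $\sum_{j\le J}\Phi_j\to I$ strongly in $l^p,$ it suffices to bound $\sum_{0\le i,j\le J}\Phi_iB\Phi_j$ independently of $J.$
All indices below are restricted to this range.

(A) \emph{Blocks with $|i-j|\le2.$}
Fix $d$ with $|d|\le2$ and put $T_j=\Phi_{j+d}B\Phi_j.$
By Lemma~\ref{l1},
$$
T_j=\bigl(2^j\nabla\Phi_{j+d}\bigr)\,E_j^+\,\bigl(4^{-j}U_+^{\lambda_j}PU_-^{\lambda_j}\bigr)\,E_j^-\,\bigl(2^j\nabla^T\Phi_j\bigr).
$$
The middle factor is non-negative and can only increase if $P$ is omitted.
By~\eqref{eq:wh} it is dominated by
$$
4^{-j}(4^{-j}+L)^{-1}=\int_0^\infty se^{-s}\,\bar q_{4^js}\,ds.
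$$
Hence each of the five factors has bounded norm $\cR,$ by~\eqref{eq:ker}, \eqref{eq:R} and Lemma~\ref{l1}.
So $\cR(T_j)\le C.$
Since $T_j=\Psi_jT_j\Psi_j,$ the inequalities~\eqref{eq:lp} give $\|\sum_jT_j\|_{p\to p}\le C.$

(B) \emph{Blocks with $|i-j|\ge3.$}
Let $l=\min\{i,j\}.$
The $(m,m')$ element of $\Phi_iP\Phi_j$ is the pairing of $h$ with the sequence $k\mapsto\Phi_i(m-k)\Phi_j(k-m').$
The symbol of this sequence is supported in the set where the symbol of $\Psi_l$ is $1.$
We may therefore replace $h$ by $\Psi_lh,$ i.e.,
$$
\Phi_iP\Phi_j=\Phi_i\diag(h_l)\Phi_j.
$$
Young's and H\"older's inequalities now give
\begin{equation}\label{eq:off}
\|\Phi_iB\Phi_jx\|_2\le\|\Phi_ib_+\|_2\,\|h_l\|_1\,\|\Phi_jb_-\|_{p'}\,\|\Psi_jx\|_p,
\end{equation}
where $\|h_l\|_1\le C2^l.$
By Lemma~\ref{l1}, $\|\Phi_ib_+\|_2\le\|\Psi_i\|_2\|\Phi_ib_+\|_1\le C2^{-i/2}\kappa_i^+.$
Combining the two lemmas, with $\vartheta=1-2/p,$ we obtain
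$$
\|\Phi_ib_+\|_2\le C2^{-i/2}(\kappa_i^+)^\vartheta,\qquad
\|\Phi_jb_-\|_{p'}\le\|\Phi_jb_-\|_1^\vartheta\,\|\Phi_jb_-\|_2^{2/p}\le C2^{-j/p}(\kappa_j^-)^\vartheta.
$$
Put $y^{(i)}=\sum_{j:|i-j|\ge3}\Phi_iB\Phi_jx.$
We have $(1+\vartheta)/2=1/p'$ and $l-i/p'-j/p\le-|i-j|/p,$ so~\eqref{eq:off} yields
$$
2^{-i\vartheta/2}\|y^{(i)}\|_2\le C\sum_j2^{-|i-j|/p}(\kappa_i^+\kappa_j^-)^\vartheta\|\Psi_jx\|_p\le C\sum_j2^{-\beta|i-j|}\|\Psi_jx\|_p.
$$
By~\eqref{eq:kappa} we can take $\beta=1/p-\vartheta=3/p-1$ in general, and $\beta=1/p$ for symmetric $a.$
Under our assumptions $\beta>0.$

Since $y^{(i)}=\Psi_iy^{(i)},$ we have $\|y^{(i)}\|_\infty\le C2^{-i/2}\|y^{(i)}\|_2.$
From~\eqref{eq:J} and Young's inequality in the index $i$ we conclude that
$$
\Bigl\|\sum_iy^{(i)}\Bigr\|_p^p\le C\sum_j\|\Psi_jx\|_p^p\le C\|x\|_p^p.
$$
The last step follows from~\eqref{eq:lp}, as $p\ge2.$
Together with (A) this bounds $B.$

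If $a_0=1$ and $\nu_{\pm1}\ge\delta,$ we take $\tilde\nu=\delta(S+S^{-1})$ and $k_0=1,$ and note that $\delta\le\gamma^2\le3.$
Then every constant above depends only on $p$ and $\delta.$
\end{proof}

The uniform bound carries over to integral equations.
\begin{corollary}\label{integral}
Let $w\in L^1_{\rm loc}(\mathbb R)$ be convex on each open half--line and tend to zero at $\pm\infty.$
Suppose that $3/2<p<3,$ or that $w$ is even and $1<p<\infty.$
Then for $0<\ell<\infty$ and $f\in L^p(0,\ell),$ extended by zero,
$$
\|f\|_{L^p(0,\ell)}\le C_p\|f+w*f\|_{L^p(0,\ell)},
$$
where $C_p$ depends only on $p.$
\end{corollary}
\begin{proof}
Let $w$ be continuous and $f\in C_c(0,\ell).$
For large $m$ the sequence $I+\{w(k/m)/m\}$ satisfies Theorem~\ref{main} with $\delta=1/2.$
Apply the theorem to the vector $f(k/m),$ $0\le k<\lfloor m\ell\rfloor,$ and let $m\to\infty.$

A general $w$ is a limit in $L^1_{\rm loc}$ of continuous kernels of the same class.
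To see this, replace $w$ near zero by a tangent line on each side, and remove the jump, if there is one, by adding a narrow one--sided tent.
The result for general $f$ follows by density.
\end{proof}

\section{The $1$--norm of the inverse in the symmetric case}\label{SYM}
\begin{theorem}\label{log}
If $a$ is convex, symmetric and aperiodic, then $\|A_n^{-1}\|_{1\to1}\le C\log n$ for $n\ge2.$
If $a_0=1$ and $\nu_1\ge\delta>0,$ the constant depends only on $\delta.$
\end{theorem}
\begin{proof}
By~\eqref{eq:psi}, $\|L_n^{-1}\|_{2\to2}\le Cn^2,$ hence $\|L_n^{-1}-(\eps+L_n)^{-1}\|_{1\to1}\le C\eps n^{9/2}.$
Take $\eps=4^{-J}$ with $J=\lceil3\log_2n\rceil.$
Here $B=B^T,$ so by Statement~\ref{rank1} and Theorem~\ref{finite} it is enough to prove $\|B\|_{1\to1}\le C(J+1).$

Write $U_+=u_0+\dots+u_J,$ where $u_i=\Phi_iU_+$ for $i<J$ and $u_J=\Lambda_JU_+.$
Lemma~\ref{l1}, \eqref{eq:ker}, \eqref{eq:kappa} and $\|U_+\|_1=2^J$ give
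$$
\|u_i\|_1\le C2^i,\qquad\|\nabla u_i\|_1\le C,\qquad\|\nabla u_i\|_\infty\le\|\nabla^2u_i\|_1\le C2^{-i}.
$$
The partial sum $V_i=u_0+\dots+u_i$ equals $(I-\Lambda_{i+1})U_+$ for $i<J,$ and $V_J=U_+.$
Therefore $\|V_i\|_1\le C2^i$ and $\|V_i\|_\infty\le C\|U_+\|_\infty\le C.$
Since $U_-=U_+^T,$
$$
B=\sum_{i=0}^J(\nabla u_i)P\nabla^TV_i^T+\sum_{i=1}^J\bigl((\nabla u_i)P\nabla^TV_{i-1}^T\bigr)^T.
$$
The matrix $P\nabla^T-\nabla^TP$ has a single non-zero element, equal to $1.$
So for $V=V_i$ or $V=V_{i-1}$ the norms of $(\nabla u_i)P\nabla^TV^T$ in both $l^1$ and $l^\infty$ are at most
$$
\|\nabla^2u_i\|_1\|V\|_1+\|\nabla u_i\|_1\|V\|_\infty+\|\nabla u_i\|_\infty\|V\|_1\le C.
$$
There are $2J+1$ terms, which proves the bound.
The dependence on $\delta$ is as in Theorem~\ref{main}.
\end{proof}

For elements of Abel type the logarithm disappears.
\begin{theorem}\label{abel}
Let $a$ be convex, symmetric and aperiodic, with $c\le a_k(1+|k|)^\alpha\le C$ for some $0<\alpha<1.$
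Then $a$ is stable in $l^p$ for all $1\le p\le\infty.$
\end{theorem}
\begin{proof}
Repeat the construction of Lemma~\ref{l1} with $\lambda_j=\eps+1/t_j,$ where $t_j=2^{j(1+\alpha)}.$
By~\eqref{eq:cut} and Lemma~\ref{heat2} of the Appendix, the integral~\eqref{eq:Q} satisfies
$$
\|Q_j^\pm\|_1\le C\int_0^{t_j}\frac{dt}{t_j}+C\int_{t_j}^\infty2^jt^{-1/(1+\alpha)}\frac{dt}t\le C.
$$
Therefore $\|\Phi_jb_\pm\|_1\le C2^{-j}\lambda_j^{-1/2}\le C2^{-j(1-\alpha)/2}.$
Also $\|\Lambda_jb_\pm\|_1\le C2^{-j}\|U_\pm\|_1\to0$ as $j\to\infty.$
Summation gives $\|b_\pm\|_1\le C,$ so $\|B\|_{p\to p}\le C$ for every $p.$
It remains to apply Theorem~\ref{finite} and Statement~\ref{rank1}.
\end{proof}

\section{Examples}\label{EX}
The examples use one long jump of length $N,$ which folds the line into rows of a plane.
A one--sided jump leads to the heat equation, and the derivative of the heat kernel is not in $L^{3/2}.$
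A symmetric jump leads to the Laplace equation, where $\|F_{xx}\|_{L^1}$ is not controlled by $\|\Delta F\|_{L^1},$ cf.~\cite{ornstein}.
In this section $a_0$ is not normalized.

\begin{theorem}\label{sharp}
(i) There is a log--convex aperiodic sequence with slow decay which is not stable in $l^p$ for any $p\le3/2$ or $p\ge3.$

(ii) There is a symmetric log--convex aperiodic sequence with slow decay which is stable neither in $l^1$ nor in $l^\infty.$
\end{theorem}
\begin{proof}
By Statement~\ref{dual} we need only consider $p=3/2$ in (i) and $p=1$ in (ii).

Let $\mathcal X$ consist of the sequences $I+v,$ where $v$ is log--convex or zero, and also symmetric in case (ii).
They are log--convex and have $\nu_{\pm1}\ge1.$
The space $\mathcal X$ is complete in the supremum norm.
Summable sequences are dense in it, since distant tails can be continued as geometric progressions.
A sum of log--convex sequences is log--convex.
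Adding a small multiple of $(1+|k|)^{-1}$ shows that the closed sets $\{\sum a_k\le R\}$ have no interior points.
By Baire's theorem it remains to prove the same for the closed sets
$$
\mathcal X_R=\Bigl\{a\in\mathcal X:\ \sup_n\|A_n^{-1}\|_{p\to p}\le R\Bigr\}.
$$

Suppose that $\mathcal X_R$ has an interior point $a.$
We may assume that $s=\sum a_k<\infty.$
Let $w_0$ be a bounded continuous function, convex on each half--line, and even in case (ii).
Put $w(x)=T\exp(w_0(x)/T-\mu|x|)$ with $T,\mu>0.$
For large $m$ the sequence $a_k+sw(k/m)/m$ belongs to $\mathcal X_R.$
We test it on the vector $z_k=f(k/m),$ $0\le k<\lfloor m\ell\rfloor,$ where $f\in C_c(0,\ell).$
Since $\|az-sz\|_p=o(m^{1/p}),$ the limit $m\to\infty$ gives
$$
\|f\|_{L^p(0,\ell)}\le Rs\,\|f+w*f\|_{L^p(0,\ell)}.
$$
Let $\mu\to0,$ so that $w=T+w_0+O(1/T).$
Take $f=Z''+\beta f_0/T,$ where $\beta$ is real, $Z'$ and $f_0$ belong to $C_c^\infty(0,\ell),$ and $\int f_0=1.$
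As $T\to\infty$ we obtain
\begin{equation}\label{eq:test}
\|Z''\|_{L^p(0,\ell)}\le Rs\,\|g\|_{L^p(0,\ell)},\qquad g=Z''+w_0*Z''+\beta.
\end{equation}
We show that~\eqref{eq:test} cannot hold for all $w_0,$ $\ell,$ $Z$ and $\beta.$

(i) Take $w_0(x)=\min\{N,(N-x)_+\}$ and $\beta=1.$
Then
$$
g(x)=Z''(x)-Z(x)+Z(x-N)+1.
$$
Let $Z_0$ be smooth and non-decreasing, equal to $0$ for $x\le1$ and to $1$ for $x\ge2.$
Define $Z_k=\frac12e^{-|x|}*Z_{k-1},$ so that $Z_k''-Z_k+Z_{k-1}=0.$
Each $Z_k$ approaches its limits $0$ and $1$ exponentially fast, and its derivatives decay exponentially.

Fix $K.$ For $k\le K$ let $\tilde Z_k$ be $Z_k$ with the tails cut off smoothly, so that it equals $Z_k$ for $|x|\le N/8,$ and equals $0$ or $1$ for $|x|\ge N/4.$
Put
$$
Z(x)=\sum_{k=0}^K\tilde Z_k(x-kN),\qquad\ell=(K+1/2)N.
$$
On $(0,N/2)$ we have $g=Z_0''-Z_0+1,$ which vanishes for $x\ge2.$
For $1\le k\le K$ and $|x|\le N/2$ we have $g(kN+x)=(\tilde Z_k''-\tilde Z_k+\tilde Z_{k-1})(x),$ and the norm of this function tends to zero as $N\to\infty.$
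Thus~\eqref{eq:test} bounds $\sum_{k\le K}\|Z_k''\|_{L^{3/2}}^{3/2}$ independently of $K.$

On the other hand, $Z_k'$ is a probability density with second moment at most $4+2k.$
The function $\varphi(x)=xe^{-x^2}$ satisfies $\varphi'(x)\ge1-3x^2.$
For $k\ge1$ and $r=6\sqrt k$ it follows that
$$
\frac12\le\int Z_k'(x)\varphi'(x/r)\,dx=-r\int Z_k''(x)\varphi(x/r)\,dx\le Cr^{4/3}\|Z_k''\|_{L^{3/2}}.
$$
Hence $\|Z_k''\|_{L^{3/2}}^{3/2}\ge c/k.$
The series diverges, which is a contradiction.

(ii) Take $w_0(x)=(N-|x|)_+$ and $\beta=0.$
Then
$$
g(x)=Z''(x)+Z(x+N)-2Z(x)+Z(x-N).
$$
For a large integer $\rho$ put $N=5\rho,$ $r=(x^2+y^2)^{1/2},$ and
$$
F(x,y)=\eta(r/\rho)\log\frac{1+r^2}{\rho^2},\qquad Z(x)=\sum_{k\in\Z}F(x-kN,k).
$$
The terms of $Z$ have disjoint supports, and a translate of $Z$ is supported in some interval $(0,\ell).$
We have $\Delta\log(1+r^2)=4(1+r^2)^{-2},$ and the fourth derivatives of $F$ are $O((1+r)^{-4}).$
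For $\rho\le r\le2\rho$ the second derivatives are $O(\rho^{-2}).$
By Taylor's formula, for $|x|\le N/2$ and $y=k,$
$$
|g(kN+x)|=|F_{xx}(x,k)+F(x,k+1)-2F(x,k)+F(x,k-1)|\le C(1+r)^{-4}+C\rho^{-2},
$$
and the left--hand side vanishes for $r>2\rho+1.$
So $\|g\|_{L^1}\le C,$ while
$$
\|Z''\|_{L^1}\ge\sum_{1\le k\le\rho/2}|F_x(k,k)|\ge c\log\rho.
$$
This contradicts~\eqref{eq:test} for large $\rho.$
\end{proof}

\begin{example}
The logarithm in the uniform bound of Theorem~\ref{log} cannot be replaced by a function of slower growth.
With $N$ and $Z$ as in part (ii), take
$$
a=I+\{(1-|k|/N^2)_+\},\qquad z_k=Z(k/N),\qquad x_k=N^2(z_{k+1}-2z_k+z_{k-1}).
$$
Then $a_0=2,$ $\nu_{\pm1}=1,$ and $(ax)_k=x_k+z_{k+N^2}-2z_k+z_{k-N^2}.$
The same Taylor estimates, with sums in place of integrals, give $\|ax\|_1\le CN$ and $\|x\|_1\ge cN\log N$ with absolute constants.
The support of $x$ lies in an interval of length $O(N^3).$
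So for every large $n$ a choice $N\asymp n^{1/3}$ gives $\|A_n^{-1}\|_{1\to1}\ge c\log n.$
\end{example}

\section{Conclusion}
Convexity and aperiodicity can replace summability in the stability theory of Toeplitz matrices.
They guarantee uniformly bounded inverses exactly for $3/2<p<3,$ and exactly for $1<p<\infty$ in the symmetric case.
The $l^1$ bound of~\cite{fsz} for log--convex elements therefore depends on the triangular structure, although Theorem~\ref{abel} recovers it for symmetric convex aperiodic elements of Abel type.

We have not optimized the dependence of the constants on $p.$
We also leave open the exact growth of $\|A_n^{-1}\|_{p\to p}$ for non-symmetric matrices outside the range $3/2<p<3.$

\appendix
\section{Smoothing estimates for the random walk}
The following estimates are of a standard local limit type, and we prove them in the form needed above.

\begin{lemma}\label{heat}
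If $a$ is convex and aperiodic, then $|\nabla q_t|\le Ct^{-1/2}\omega_{\sqrt t}\,q_t$ for $t\ge1,$ where $C$ depends only on $\tilde\nu.$
\end{lemma}
\begin{proof}
Since $q_t$ is the convolution of $\tilde q_t$ with a probability distribution, it is enough to consider $\tilde q_t.$
Let $k_t$ be the integer part of its mean, and let $E(\theta)=t\tilde\psi(\theta)+ik_t\theta.$
Then $\Re E\ge ct\theta^2,$ $|E'|\le C(1+t|\theta|)$ and $|E''|\le Ct.$
The periodic function $f=(1-e^{i\theta})e^{-E}$ therefore satisfies $\int|f|\le C/t$ and $\int|f''|\le C.$
For its Fourier coefficients this means that
$$
|\nabla\tilde q_t(k_t+k)|\le C\min\{t^{-1},k^{-2}\}\le Ct^{-1/2}\omega_{\sqrt t}(k).
$$
By Chebyshev's inequality at least half of the mass of $\tilde q_t$ lies within $C\sqrt t$ of $k_t.$
Hence $(\omega_{\sqrt t}\,\tilde q_t)(k_t+k)\ge c\,\omega_{\sqrt t}(k),$ and the lemma follows.
\end{proof}

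\begin{lemma}\label{heat2}
Under the conditions of Theorem~\ref{abel}, $\|\nabla q_t\|_1\le Ct^{-1/(1+\alpha)}$ for $t\ge1.$
\end{lemma}
\begin{proof}
The differences $d_k=a_{k-1}-a_k=\sum_{l\ge k}\nu_l,$ $k\ge1,$ are non-increasing.
The inequalities $kd_k/2\le a_{\lfloor k/2\rfloor}$ and $Kkd_k\ge a_k-a_{Kk},$ with a large fixed integer $K,$ show that $d_k\asymp k^{-1-\alpha}.$
For $V(r)=\sum_{1\le k\le r}k^2\nu_k$ we have
$$
(r/K)^2\bigl(d_{\lceil r/K\rceil}-d_{\lfloor r\rfloor+1}\bigr)\le V(r)\le2\sum_{1\le k\le r}kd_k.
$$
After increasing $K$ if necessary, we get $V(r)\asymp r^{1-\alpha}$ for large $r.$

We may assume that $t$ is large. Put $r=t^{1/(1+\alpha)}$ and
$$
E(\theta)=2t\sum_{1\le k\le r}\nu_k(1-\cos k\theta).
$$
For $1/r\le|\theta|\le\pi$ we have $E(\theta)\ge c|r\theta|^{1+\alpha}.$
This follows from $E(\theta)\ge ct\theta^2V(1/|\theta|)$ for small $\theta,$ and from~\eqref{eq:psi} for the remaining $\theta.$
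Also $|E'(\theta)|\le2t|\theta|V(r)\le Cr^2|\theta|.$

Let $y$ have the symbol $(1-e^{i\theta})e^{-E(\theta)}.$
Parseval's identity gives $\|y\|_2\le Cr^{-3/2}$ and $\|\{ky_k\}\|_2\le Cr^{-1/2}.$
The Cauchy--Schwarz inequality, applied separately to $|k|\le r$ and $|k|>r,$ yields $\|y\|_1\le C/r.$
Finally, $\nabla q_t$ is the convolution of $y$ with a probability distribution.
\end{proof}

\end{document}
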